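# How Fast Can the Action Gap Grow? Exact Conditions and Rates for Gap-Increasing Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellemare et al. (2016) proved that value iteration still finds the optimal value function when each update subtracts up to a fraction $\alpha<1$ of the current action gap. We allow an arbitrary sequence of coefficients $\alpha_k\ge0$ and determine exactly when this remains true. The coefficients amplify the gap by a factor $G_k$, where $G_{k+1}=1+\alpha_kG_k$, and optimality is preserved if and only if $\sum_k1/G_k=\infty$. For stationary ergodic coefficients this means $\mathbf E\log\alpha_k\le0$, which is weaker than the best earlier condition, $\mathbf E\,\alpha_k\le1$. We then compute the exact worst-case loss of the greedy policy over the whole family of operators, for every coefficient sequence and every number of iterations. Finally, we show that on finite problems the greedy policy becomes optimal even when both conditions defining the family are violated by a small amount at every iteration.

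---

A greedy policy is easier to read off an imperfect Q-function when the best action is well separated from the others (Farahmand 2011). Bellemare et al. (2016) showed that this separation can be enlarged without changing the optimal values. Their main theorem covers every operator $\mathcal T'$ satisfying
$$\mathcal TQ-\alpha\,[V-Q]\le\mathcal T'Q\le\mathcal TQ$$
for some $\alpha\in[0,1)$, where $\mathcal T$ is the Bellman operator. The family includes the consistent Bellman operator, advantage learning (Baird 1999), persistent advantage learning and clipped advantage learning (Zhang, Gan, and Tan 2022). The theorem gives pointwise convergence without a rate, and its authors asked whether weaker conditions suffice.

Later work has gone in two directions. Lu, Squillante, and Wu (2019) replaced $\alpha$ by independent bounded random coefficients of mean at most one. Theirs is the weakest condition we know of. It includes $\alpha=1$, but it is only sufficient and comes with no rate. Rates are known for particular updates: Azar, Gómez, and Kappen (2012) treated dynamic policy programming, which corresponds to $\alpha=1$, and Kozuno, Uchibe, and Doya (2017; 2019) treated advantage learning and its softmax versions for constant $\alpha\le1$. Those analyses unroll the update formula, which is not available for a general member of the family.

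In this paper we give a necessary and sufficient condition (Theorem 1) and the exact worst-case rate (Theorem 2), both for the entire family. Together they quantify the cost of a large gap. Up to factors depending only on the discount, an iteration at which the gap is amplified $G$ times makes $1/G$ of the progress of a Bellman iteration. We also show that on finite problems the two defining inequalities need only hold approximately (Theorem 3).

## Background

Let $M=(\mathcal X,\mathcal A,P,R,\gamma)$ be a Markov decision process (MDP) with a measurable state space, finitely many actions, bounded rewards and discount $\gamma\in(0,1)$. Q-functions are bounded and measurable, policies are deterministic and measurable, and $\|\cdot\|$ is the supremum norm. With $V(x):=\max_aQ(x,a)$, the Bellman operator is
$$\mathcal TQ(x,a):=R(x,a)+\gamma\,\mathbf E_PV(x').$$
Its fixed point is $Q^*$, and $\Delta:=V^*-Q^*$ is the true action gap.

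A policy $\pi$ has transition kernel $P^\pi$ and evaluation operator $\mathcal T^\pi V(x):=R(x,\pi(x))+\gamma P^\pi V(x)$. This operator is a monotone $\gamma$-contraction with fixed point $V^\pi$. For a sequence $(Q_k)$ we write $g_k:=V_k-Q_k\ge0$ for the current gap, and $\pi_k$ for any policy greedy with respect to $Q_k$.

We measure the initial error by
$$D:=\sup(Q^*-Q_0)+c,\qquad\text{where}\quad c:=\frac{\sup(Q_0-\mathcal TQ_0)}{1-\gamma}.$$
Adding a constant to $Q_0$ does not change $D$. We always have $D\le2\|Q^*-Q_0\|/(1-\gamma)$. If $Q_0$ is constant, then $D\le(\sup R-\inf R)/(1-\gamma)$.

## The Gain of a Schedule

A *schedule* is any sequence $(\alpha_k)_{k\ge0}$ of nonnegative reals.

**Definition 1.** A sequence $(Q_k)$ is *admissible* for a schedule if, for all $k$,
$$\mathcal TQ_k-\alpha_kg_k\le Q_{k+1}\le\mathcal TQ_k.\tag{1}$$

Within these limits the update may depend on the state, the action and the whole history. *Advantage learning* is the update that always takes the lower limit. The next definition restates those of Bellemare et al. (2016) for sequences.

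**Definition 2.** A sequence is *optimality-preserving* if $V_k\to V^*$ pointwise and $\limsup_kQ_k(x,a)<V^*(x)$ whenever $\Delta(x,a)>0$. It is *gap-increasing* if $\liminf_kg_k\ge\Delta$ pointwise.

To see what can go wrong, consider the following three-state MDP $M_\delta$, where $0<\delta<\gamma$. States $y$ and $z$ are absorbing and pay $1-\gamma$ and $0$ per step. In state $x$, action $a_1$ pays nothing and leads to $y$, while action $a_2$ pays $\gamma-\delta$ and leads to $z$. Thus $a_1$ is better by $\delta$.

Run advantage learning from $Q_0=0$. Then $V_k(y)=1-\gamma^k$ and $V_k(z)=0$. The lead of the wrong action, $h_k:=Q_k(x,a_2)-Q_k(x,a_1)$, satisfies
$$h_0=0,\qquad h_{k+1}=\alpha_kh_k+\gamma^{k+1}-\delta.\tag{2}$$
For small $\delta$ the early terms favour $a_2$ and the late terms favour $a_1$. The outcome depends on how heavily the past is weighted against each new term.

**Definition 3.** The *gain* of a schedule is given by $G_0:=1$ and $G_{k+1}:=1+\alpha_kG_k$. We write $\Lambda_K:=\sum_{k=1}^K1/G_k$.

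When all coefficients are positive we also use the weights
$$w_k:=(\alpha_0\cdots\alpha_{k-1})^{-1},\qquad W_k:=w_0+\dots+w_k=w_kG_k,$$
with $w_0=1$. Since $1-1/G_k=W_{k-1}/W_k$, we have $\sum_k1/G_k=\infty$ if and only if $\sum_kw_k=\infty$.

## The Family of Convergent Schedules

Our first result says that the example above is the only obstruction. All proofs are in the appendix.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and a schedule. The following are equivalent.*

1. $\sum_k1/G_k=\infty$.
2. *On every MDP with discount $\gamma$, every admissible sequence is optimality-preserving and gap-increasing.*
3. *Advantage learning from $Q_0=0$ is optimality-preserving on $M_\delta$ for every $\delta\in(0,\gamma)$.*

*When these hold, $V_k$ and $V^{\pi_k}$ converge uniformly to $V^*$ for every admissible sequence.*

A constant $\alpha<1$ has $G_k\le1/(1-\alpha)$, which recovers the theorem of Bellemare et al. The constant $\alpha=1$ has $G_k=k+1$. The following remark explains the word "gain".

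**Remark 1.** *If $\sum_k1/G_k=\infty$, then $\limsup_kg_k/G_k\le\Delta$ for every admissible sequence, and $g_k/G_k\to\Delta$ for advantage learning.*

### Coefficients Above One

Every sequence with $G_0=1$ and $G_k\ge1$ is the gain of a schedule, namely $\alpha_k=(G_{k+1}-1)/G_k$. A schedule can therefore make gaps grow like $k\log k$ and still preserve optimality on all MDPs. No schedule whose gain grows like $k\log^2k$ preserves it.

The coefficients may exceed one at every iteration. For $\alpha_k=1+b/(k+1)$ with $b\ge0$, the weight $w_k$ has order $k^{-b}$, so optimality is preserved exactly when $b\le1$.

### Random Coefficients

Theorem 1 applies to each realization of a random schedule.

**Corollary 1.**

1. *Let $(\alpha_k)$ be stationary and ergodic with $\mathbf E\log^+\alpha_0<\infty$. The conditions of Theorem 1 hold almost surely if $\mathbf E\log\alpha_0\le0$, and fail almost surely otherwise. If $\mathbf E\log\alpha_0<0$, then $\liminf_K\Lambda_K/K>0$ almost surely.*
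2. *The conditions also hold almost surely whenever $\mathbf E[\alpha_k\mid\alpha_0,\dots,\alpha_{k-1}]\le1$ for all $k$.*

Part 2 contains the convergence theorem of Lu, Squillante, and Wu (2019). Part 1 permits coefficients of arbitrarily large, or even infinite, mean. For independent coefficients uniform on $[0,b]$, their condition requires $b\le2$, whereas the exact condition is $b\le e$.

## The Exact Worst-Case Loss

Fix $\gamma$ and a schedule. Let $\varepsilon_K$ be the least constant such that
$$\|V^*-V^{\pi_K}\|\le\varepsilon_KD$$
for all MDPs with discount $\gamma$, all admissible sequences and all greedy policies.

We compute $\varepsilon_K$ using the pooling operation of isotonic regression (Barlow et al. 1972). Suppose the coefficients are positive, and let $\mu=(\mu_0,\dots,\mu_n)$ be a nonnegative vector. Set $W_{-1}:=0$. Take the least concave majorant on $[0,W_n]$ of the origin and the points $(W_j,\mu_0+\dots+\mu_j)$, and let $\hat\mu_j$ be its increment over $[W_{j-1},W_j]$.

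Starting from a unit mass at index $K$, we repeatedly pool and then delete the first coordinate:
$$\mu^K:=(0,\dots,0,1)\in\mathbb R^{K+1},\qquad\mu^{n-1}:=(\hat\mu^n_1,\dots,\hat\mu^n_n)\quad(1\le n\le K).$$

**Theorem 2.** *For a positive schedule and every $K\ge0$,*
$$\varepsilon_K=\sum_{n=0}^K\gamma^{K-n}\hat\mu^n_0.\tag{3}$$
*For a general schedule, $\varepsilon_K$ is the limit of (3) for $(\alpha_k+\theta)$ as $\theta\downarrow0$. In all cases the worst case is attained on a finite deterministic MDP, every admissible sequence satisfies*
$$0\le V^*-V_K+c\gamma^K\le\varepsilon_KD,$$
*and*
$$\tfrac12(\gamma/2)^{2\Lambda_K}\le\varepsilon_K\le\exp\big(-(1-\gamma)\Lambda_K\big).\tag{4}$$

By (4), $\Lambda_K$ acts as the effective number of Bellman iterations. For instance, Corollary 1 now gives almost sure exponential convergence for the coefficients uniform on $[0,2)$ used by Lu, Squillante, and Wu. The constant coefficient with the same mean has worst-case loss of order $1/K$, as we see next.

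### Monotone Schedules

**Corollary 2.** *For a positive schedule and $K\ge1$,*
$$\varepsilon_K=\begin{cases}W_K^{-1}\sum_{j=0}^Kw_j\gamma^j&\text{if }(\alpha_k)\text{ is nondecreasing},\\[2pt] W_K^{-1}+\gamma\,(1-W_K^{-1})\,\varepsilon_{K-1}&\text{if }(\alpha_k)\text{ is nonincreasing},\end{cases}$$
*where $\varepsilon_0=1$. In particular, for a constant $\alpha\ge0$,*
$$\varepsilon_K=\frac{\sum_{j=0}^K\gamma^j\alpha^{K-j}}{\sum_{j=0}^K\alpha^j}.\tag{5}$$

The ratio (5) already appears in the upper bounds of Kozuno, Uchibe, and Doya (2017; 2019) for advantage learning with $\alpha\le1$. Corollary 2 shows that it governs every operator in the family and that it is exact. For $\alpha>1$ it also measures the damage done: $\varepsilon_K\to(\alpha-1)/(\alpha-\gamma)$.

The weighted average in the first case is not an upper bound for general schedules. For $\alpha_0=1$ and $\alpha_1=\frac12$ it equals $(2+2\gamma+4\gamma^2)/8$, while $\varepsilon_2=(2+3\gamma+3\gamma^2)/8$ is larger.

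## Inexact Updates

Bellemare et al. observed that an operator need not preserve $V^*$ in order to produce an optimal policy, and that their proof did not seem to reach this case. Our last result gives conditions of this kind for finite MDPs. Both inequalities in (1) may fail at every step, and $V_k$ need not converge.

**Theorem 3.** *For every finite MDP there is an $\eta_*>0$, depending only on the MDP, with the following property. Let $\alpha_k(x,a)\ge0$ and $\eta_k\ge0$, with $\bar\eta:=\limsup_k\eta_k<\eta_*$, and suppose that*
$$\mathcal TQ_k-\alpha_kg_k-\eta_k\le Q_{k+1}\le\mathcal TQ_k+\eta_k.\tag{6}$$
*Suppose also that, for some optimal policy $\pi^*$ and every $x$, the schedule $\alpha_k(x,\pi^*(x))$ has $\sum_k1/G_k=\infty$. Then $\pi_k$ is optimal for all large $k$, and*
$$\limsup_k\|V_k-V^*\|\le\frac{\bar\eta}{1-\gamma},\qquad\liminf_kg_k\ge\Delta-\frac{2\bar\eta}{1-\gamma}.$$
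*If all $\eta_k$ are zero, then $\|V_k-V^*\|=O(\gamma^k)$.*

The tolerance $\eta_*$ does not depend on the coefficients, and the limiting error bound is the same as for approximate value iteration. When $\eta_k\to0$, however slowly, the sequence is optimality-preserving and gap-increasing.

For example, suppose (1) holds with $\mathcal T$ replaced by the Bellman operator $\hat{\mathcal T}_k$ of an estimated model $(\hat P_k,\hat R_k)\to(P,R)$. Then $\|V_{k+1}\|\le\|\hat R_k\|+\gamma\|V_k\|$, so $(V_k)$ is bounded. Hence (6) holds with $\eta_k:=\|\hat{\mathcal T}_kQ_k-\mathcal TQ_k\|\to0$.

## Open Questions

**Small Problems.** The MDP attaining (3) has $O(K^2)$ states and $K+2$ actions. What is the worst case for a general schedule when the size of the MDP is fixed?

**Size of the Tolerance.** Our proof of Theorem 3 counts policies, so the tolerance it gives can be very small. We do not know the largest possible $\eta_*$, or whether vanishing errors are always harmless on infinite state spaces.

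## Concluding Remarks

The series $\sum_k1/G_k$ decides whether gap-increasing updates preserve optimality, and its partial sums determine how fast they converge. The bound $\alpha\le1$ is necessary only for constant coefficients. These results concern synchronous updates. They make no claim about single-sample updates or about large approximation errors.

## Appendix

We first prove four lemmas, then the three theorems, and last the remark and the corollaries.

## Theoretical Results

Let $\Pi_{j,k}:=\alpha_j\cdots\alpha_{k-1}$, with $\Pi_{k,k}:=1$, so that $G_k=\sum_{j=0}^k\Pi_{j,k}$. For a real sequence $r$, define the average
$$m_k(r):=\frac1{G_k}\sum_{j=0}^k\Pi_{j,k}\,r_j.$$
For a positive schedule, $m_k(r)=W_k^{-1}\sum_{j\le k}w_jr_j$. With constant coefficients, such averages are used by Azar, Gómez, and Kappen (2012) and by Kozuno, Uchibe, and Doya (2017). Since $\alpha_{k-1}G_{k-1}=G_k-1$,
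$$m_k(r)=(1-1/G_k)\,m_{k-1}(r)+r_k/G_k.\tag{7}$$

**Lemma 1.** *(a) If $h_0\le r_0$ and $h_{k+1}\le\alpha_kh_k+r_{k+1}$ for all $k$, then $h_k\le G_km_k(r)$. Equality holds if the hypotheses are equalities.*

*(b) If $\sum_k1/G_k=\infty$, then $\limsup_km_k(r)\le\limsup_kr_k$.*

*Proof.* Part (a) follows by induction. For (b), equation (7) shows that the total weight of $r_0,\dots,r_n$ in $m_k(r)$ is $\prod_{j=n+1}^k(1-1/G_j)$. For each fixed $n$ this tends to zero. ∎

The next lemma makes the values monotone by a constant shift. Monotone initializations are classical (Puterman 1994), and Liu, Li, and Wei (2025) use a shift in the same way for policy mirror descent.

**Lemma 2.** *For an admissible sequence, let $e_k:=V^*-V_k+c\gamma^k$. Then, pointwise,*
$$D\ge e_0\ge e_1\ge\cdots\qquad\text{and}\qquad0\le V^*-V^{\pi_k}\le e_k.$$

*Proof.* Let $\bar Q_k:=Q_k-c\gamma^k$, so that $e_k=V^*-\bar V_k$. Since $\mathcal T(Q-b)=\mathcal TQ-\gamma b$ for constant $b$, the sequence $(\bar Q_k)$ is admissible, with the same gaps and greedy policies. The choice of $c$ gives $\bar Q_0\le\mathcal T\bar Q_0$.

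Suppose $\bar Q_k\le\mathcal T\bar Q_k$. Both limits in (1) coincide at a greedy action, so
$$\bar V_{k+1}(x)\ge\bar Q_{k+1}(x,\pi_k(x))=\mathcal T^{\pi_k}\bar V_k(x)\ge\bar V_k(x).$$
Therefore $\bar Q_{k+1}\le\mathcal T\bar Q_k\le\mathcal T\bar Q_{k+1}$, and by induction the display holds for all $k$. Iterating $\bar V_k\le\mathcal T^{\pi_k}\bar V_k$ gives $\bar V_k\le V^{\pi_k}\le V^*$. Finally, $e_0\le\sup(Q^*-\bar Q_0)=D$. ∎

**Lemma 3.** *In the setting of Lemma 2, let $\pi^*$ be an optimal policy. Put $f_0:=D$ and $f_{k+1}:=\gamma P^{\pi^*}e_k$. Then for all $x$ and $k$,*
$$m_k(e(x))\le m_k(f(x)).\tag{8}$$
*Moreover, $\|e_K\|\le D\exp(-(1-\gamma)\Lambda_K)$.*

*Proof.* Fix $x$ and let $h_k:=g_k(x,\pi^*(x))\ge0$. We have
$$V^*(x)-\bar Q_k(x,\pi^*(x))=e_k(x)+h_k,\qquad V^*(x)-\mathcal T\bar Q_k(x,\pi^*(x))=f_{k+1}(x).$$
Hence $e_0(x)+h_0\le D$, and the lower limit in (1) gives
$$e_{k+1}(x)+h_{k+1}\le f_{k+1}(x)+\alpha_kh_k.$$
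Lemma 1(a) yields $0\le h_k\le G_km_k(f(x)-e(x))$, which is (8).

Let $b_k:=\sup_xm_k(f(x))$, so $b_0=D$. Since $e_k(x)$ is nonincreasing in $k$, (8) gives $e_k(x)\le m_k(e(x))\le b_k$. Thus $f_{k+1}\le\gamma b_k$, and (7) gives $b_{k+1}\le\big(1-(1-\gamma)/G_{k+1}\big)b_k$. The last claim follows. ∎

The next lemma is a converse. Any chain of error profiles that is monotone and satisfies the analogue of (8) occurs in some MDP.

**Lemma 4.** *Let $p^0,\dots,p^N\in[0,1]^{K+1}$ be nonincreasing vectors indexed by $0,\dots,K$. Put $p^{-1}:=0$ and*
$$\varphi^n:=(1,\gamma p^{n-1}_0,\dots,\gamma p^{n-1}_{K-1}).$$
*Suppose that $m_k(p^n)\le m_k(\varphi^n)$ for $0\le n\le N$ and $0\le k\le K$. Then there are a finite deterministic MDP, an admissible sequence with $c=0$ and $D=1$, and a greedy policy $\pi_K$ such that $\|V^*-V^{\pi_K}\|\ge p^N_K$.*

*Proof.* Let $h^n_k:=G_km_k(\varphi^n-p^n)\ge0$. By Lemma 1(a),
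$$p^n_0+h^n_0=1,\qquad p^n_k+h^n_k=\varphi^n_k+\alpha_{k-1}h^n_{k-1}\quad(1\le k\le K).\tag{9}$$

*The MDP.* There is an absorbing state $z$ with zero reward, and there are states $x_{n,t}$ for $0\le n\le N$ and $1\le t\le K+1$. We read $x_{n,t}$ as $z$ when $n<0$ or $t\le0$. The actions are $0,\dots,K+1$. In state $x_{n,t}$, an action $s\le t$ leads to $x_{n-1,s-1}$ and pays $-\rho_s$, where
$$\rho_s:=p^n_s\ \text{ for }s<t,\qquad\rho_t:=0.$$
Actions $s>t$ are copies of action $t$, with the same Q-values. Rewards are nonpositive and every state has an action with zero reward. Hence $V^*=0$ and $Q^*(x_{n,t},s)=-\rho_s$.

*The sequence.* For all $k\ge0$, let $Q_k(z,\cdot):=0$ and
$$Q_k(x_{n,t},s):=\begin{cases}-\rho_s-p^n_k-h^n_k&\text{if }k<s,\\-\rho_s&\text{if }k\ge s.\end{cases}$$
We claim that $V_k(x_{n,t})$ equals $-p^n_k$ for $k<t$ and $0$ for $k\ge t$. If $k\ge t$, action $t$ has value $0$ and no action has more. If $k<t$, an action $s\le k$ has value $-p^n_s\le-p^n_k$, with equality at $s=k$, and an action $s>k$ also has value at most $-p^n_k$. This proves the claim, which holds trivially when $x_{n,t}=z$.

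*Admissibility.* By the claim, for $k\ge1$,
$$\mathcal TQ_{k-1}(x_{n,t},s)=\begin{cases}-\rho_s-\varphi^n_k&\text{if }k<s,\\-\rho_s&\text{if }k\ge s.\end{cases}$$
If $k\ge s$, then $Q_k=\mathcal TQ_{k-1}$ at this pair. If $1\le k<s$, then (9) gives $\mathcal TQ_{k-1}-Q_k=\alpha_{k-1}h^n_{k-1}\ge0$, while the gap at this pair is $g_{k-1}=\rho_s+h^n_{k-1}\ge h^n_{k-1}$. So (1) holds in both cases.

*The loss.* The function $Q^*-Q_0$ equals $1$ at the pairs $(x_{n,t},s)$ with $s\ge1$, and $0$ elsewhere. As all entries of $\varphi^n$ are at most one, $Q_0\le\mathcal TQ_0$, with equality at $z$. Thus $c=0$ and $D=1$. At iteration $K$, action $K$ is greedy in $x_{N,K+1}$, and its optimal Q-value is $-p^N_K$. A greedy policy choosing it loses at least $p^N_K$. ∎

Tie-breaking does not affect the supremum of the loss. If $p^N_K>0$ and we replace $p^N$ by $\theta p^N$ with $0<\theta<1$, then $h^N_K>0$, and every greedy action in $x_{N,K+1}$ loses at least $\theta p^N_K$.

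**Proof of Theorem 1.** Assume condition 1. By Lemma 3, $\|e_k\|\to0$, so by Lemma 2 both $V_k$ and $V^{\pi_k}$ converge uniformly to $V^*$. Then $Q_{k+1}\le\mathcal TQ_k\to Q^*$, so $\limsup_kQ_k\le Q^*$. Both properties in condition 2 follow. Condition 2 clearly implies condition 3.

Now suppose $\sum_k1/G_k<\infty$, and let $u:=(0,\gamma,\gamma^2,\dots)$. We have $0<m_k(u)\le\gamma$ for $k\ge1$, and $m_k(u)\ge(1-1/G_k)m_{k-1}(u)$ by (7). Since $\prod_{k>n}(1-1/G_k)>0$ for large $n$, it follows that $\inf_{k\ge1}m_k(u)>0$.

Choose $\delta>0$ smaller than this infimum. By (2) and Lemma 1(a),
$$h_k\ge G_k\big(m_k(u)-\delta\big)>0\qquad(k\ge1).$$
So $a_2$ is greedy in $M_\delta$ at every iteration, and $V_k(x)=\gamma-\delta<V^*(x)$ for all $k\ge1$. Condition 3 therefore fails. ∎

**Proof of Theorem 2.** First let the schedule be positive. The definition of the least concave majorant gives three facts.

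- (i) The ratios $\hat\mu_j/w_j$ are nonnegative and nonincreasing.
- (ii) The partial sums of $\hat\mu$ are at least those of $\mu$, and the totals agree.
- (iii) The linear pieces of the majorant split $\{0,\dots,n\}$ into intervals, called *blocks*. On each block, $\hat\mu_j/w_j$ is constant, and $\hat\mu$ and $\mu$ have the same mass.

Let $v_{-1}:=0$ and $v_n:=\hat\mu^n_0+\gamma v_{n-1}$, so that $v_K$ is the right side of (3). Write $\langle\mu,r\rangle:=\sum_j\mu_jr_j$, summing over the indices of $\mu$, and let $\mu^{-1}$ be the empty vector.

*Upper bound.* We show by induction on $n$ that $\langle\mu^n,e(x)\rangle\le Dv_n$ for all $x$. This is trivial for $n=-1$. For $n\ge0$,
$$\begin{aligned}\langle\mu^n,e(x)\rangle&\le\langle\hat\mu^n,e(x)\rangle\le\langle\hat\mu^n,f(x)\rangle\\&=D\hat\mu^n_0+\gamma\int\langle\mu^{n-1},e(x')\rangle\,P^{\pi^*}(dx'\mid x)\le Dv_n.\end{aligned}$$
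The first inequality is summation by parts, using (ii) and the monotonicity of $e_k(x)$ in $k$. The second is summation by parts, using (i) and the inequalities $\sum_{j\le k}w_j(f_j(x)-e_j(x))\ge0$ from (8). Taking $n=K$ gives $e_K\le Dv_K$. By Lemma 2, $\varepsilon_K\le v_K$.

*Lower bound.* We define $p^0,\dots,p^K$ in turn, with $\varphi^n$ as in Lemma 4. On each block of $\mu^n$, let $p^n$ equal the $w$-weighted average of $\varphi^n$ over that block. Let $p^n_k:=0$ for $k>n$.

By induction, $\varphi^n$ and $p^n$ are nonincreasing with entries in $[0,1]$. Because $\varphi^n$ is nonincreasing, the sum of $w_j(\varphi^n_j-p^n_j)$ is nonnegative over any initial part of a block, and it is zero over a whole block. The terms with $j>n$ are nonnegative. So the hypotheses of Lemma 4 hold. By (iii),
$$\langle\mu^n,p^n\rangle=\langle\hat\mu^n,p^n\rangle=\langle\hat\mu^n,\varphi^n\rangle=\hat\mu^n_0+\gamma\langle\mu^{n-1},p^{n-1}\rangle.$$
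Hence $p^K_K=\langle\mu^K,p^K\rangle=v_K$. Lemma 4 shows that the loss $v_K$ is attained with $D=1$, which proves (3).

*Zero coefficients.* Let $v_K(\theta)$ be the value of (3) for the schedule $(\alpha_k+\theta)$. The admissible class grows with $\theta$, so $v_K(\theta)$ decreases to a limit $v$ as $\theta\downarrow0$. Every sequence admissible for $(\alpha_k)$ satisfies $e_K\le Dv$.

Along a subsequence of $\theta\downarrow0$, the profiles constructed above converge. Each $m_k$ is continuous in the coefficients, so the limit profiles satisfy the hypotheses of Lemma 4 for $(\alpha_k)$, with $p^K_K=v$. Thus $\varepsilon_K=v$, and this value is attained.

*Proof of (4).* The upper bound follows from Lemmas 2 and 3. For the lower bound, let $t_0:=0$. Given $t_n$, let $t_{n+1}$ be the first $t\le K$ with $\sum_{j=t_n+1}^t1/G_j>\frac12$. When no such $t$ exists, put $N:=n$ and $t_{N+1}:=K+1$. Then $N\le2\Lambda_K$. For $0\le n\le N$, define
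$$p^n_k:=\tfrac12(\gamma/2)^n\ \text{ for }k<t_{n+1},\qquad p^n_k:=0\ \text{ otherwise}.$$
For $k\le t_n$ we have $\varphi^n_k\ge(\gamma/2)^n$, and so $m_k(\varphi^n)\ge(\gamma/2)^n$. For $t_n<k<t_{n+1}$, equation (7) gives
$$m_k(\varphi^n)\ge(\gamma/2)^n\prod_{j=t_n+1}^k(1-1/G_j)\ge\tfrac12(\gamma/2)^n.$$
Thus $m_k(p^n)\le m_k(\varphi^n)$ for $k<t_{n+1}$. By (7) this persists for later $k$, where $p^n_k=0\le\varphi^n_k$. Lemma 4 now gives $\varepsilon_K\ge\frac12(\gamma/2)^N\ge\frac12(\gamma/2)^{2\Lambda_K}$. ∎

**Proof of Theorem 3.** Fix $\eta>\bar\eta$, so that $\eta_k\le\eta$ for large $k$. In Steps 1 to 3, the constants in $O(\cdot)$ depend only on $|\mathcal X|$, $|\mathcal A|$ and $\gamma$. Let $\zeta>0$ be the least distance between two distinct functions in the finite set $\{V^\pi\}$, with $\zeta:=1$ if this set has one element.

Applying the lower limit of (6) at greedy actions, and the upper limit at all actions, gives
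$$\mathcal T^{\pi_k}V_k-\eta_k\le V_{k+1}\le\max_a\mathcal TQ_k(\cdot,a)+\eta_k.\tag{10}$$
In particular $\|V_{k+1}\|\le\|R\|+\gamma\|V_k\|+\eta_k$, so $(V_k)$ is bounded.

*Step 1: values can only fall slowly.* This step adapts Lemma 1 of Bellemare et al. (2016). For large $k$, the upper limit of (6) gives
$$V_k\le\mathcal T^{\pi_k}V_{k-1}+\eta.\tag{11}$$
Combining this with (10), we get $V_k-V_{k+1}\le\gamma P^{\pi_k}(V_{k-1}-V_k)+2\eta$. Hence, with $\kappa:=3\eta/(1-\gamma)$, we have $V_{k+1}\ge V_k-\kappa$ for large $k$.

Let $S_k:=\sum_xV_k(x)$ and $u_k:=\max\{S_{k+1}-S_k,0\}$. For large $k$, each coordinate of $V_{k+1}-V_k$ lies in $[-\kappa,\,u_k+|\mathcal X|\kappa]$. By (10) and (11),
$$-\eta-\gamma\kappa\le\mathcal T^{\pi_k}V_k-V_k\le u_k+|\mathcal X|\kappa+\eta.$$
Since $\mathcal T^{\pi_k}$ is a $\gamma$-contraction, for large $k$,
$$\|V_{k+1}-V_k\|+\|V_k-V^{\pi_k}\|=O(u_k+\eta).\tag{12}$$

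*Step 2: the value of the greedy policy stabilizes.* We use a level-crossing argument of the kind familiar from stochastic approximation. Let $\liminf_kS_k<\ell<\limsup_kS_k$. There are infinitely many $k$ with $S_k\ge\ell>S_{k+1}$, and for these $u_k=0$. By (12), $\ell$ lies within $O(\eta)$ of $\sum_xV^\pi(x)$ for some policy $\pi$.

The interval of such levels $\ell$ is therefore covered by $|\mathcal A|^{|\mathcal X|}$ intervals of length $O(\eta)$. So $\limsup_kS_k-\liminf_kS_k=O(\eta)$, and $u_k=O(\eta)$ for all large $k$. Now (12) gives $\|V^{\pi_{k+1}}-V^{\pi_k}\|=O(\eta)$. If $\eta/\zeta$ is small enough, $V^{\pi_k}$ is eventually a fixed function $\tilde V$, and $\|V_k-\tilde V\|=O(\eta)$ for large $k$.

*Step 3: this value is optimal.* Fix $x$, and let $h_k:=g_k(x,\pi^*(x))\ge0$. By (6), $h_{k+1}\le\alpha_k(x,\pi^*(x))h_k+r_{k+1}$, where
$$r_0:=h_0,\qquad r_{k+1}:=V_{k+1}(x)-\mathcal T^{\pi^*}V_k(x)+\eta_k.$$
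Lemma 1, applied to the schedule at $(x,\pi^*(x))$, gives
$$0\le\limsup_km_k(r)\le\limsup_kr_k\le\tilde V(x)-\mathcal T^{\pi^*}\tilde V(x)+O(\eta).$$
So $\mathcal T^{\pi^*}\tilde V\le\tilde V+O(\eta)$, and iterating yields $0\le V^*-\tilde V\le O(\eta)$. If $\eta/\zeta$ is small enough, then $\tilde V=V^*$.

Choose $\eta_*$ so that the smallness requirements of Steps 2 and 3 hold for all $\eta<\eta_*$. It depends only on the MDP. Taking $\eta\in(\bar\eta,\eta_*)$ shows that $\pi_k$ is eventually optimal.

*Step 4: the limiting error.* Once $\pi_k$ is optimal, $\mathcal T^{\pi_k}V^*=V^*$, and (10) gives
$$\|V_{k+1}-V^*\|\le\gamma\|V_k-V^*\|+\eta_k.$$
Both claims about $\|V_k-V^*\|$ follow. The upper limit of (6) then gives $\limsup_kQ_k\le Q^*+\bar\eta/(1-\gamma)$, which yields the bound on $\liminf_kg_k$. ∎

**Proof of Remark 1.** By (1), $g_{k+1}\le\alpha_kg_k+(V_{k+1}-\mathcal TQ_k)$, with equality for advantage learning. By Theorem 1, the term in parentheses tends to $\Delta$. Apply Lemma 1 at each pair $(x,a)$, using part (b) with both signs. ∎

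**Proof of Corollary 1.** For part 1, let $\lambda:=\mathbf E\log\alpha_0\in[-\infty,\infty)$. If $\lambda>0$, the coefficients are almost surely positive and $w_k$ decays exponentially by the ergodic theorem. Hence $\sum_kw_k<\infty$.

If $\lambda=0$, we use the theorem of Atkinson (1976): the partial sums $Z_k$ of a stationary ergodic integrable real sequence with mean zero satisfy $\liminf_k|Z_k|=0$ almost surely. Applied to $(\log\alpha_k)$, it shows that $w_k\ge\frac12$ infinitely often. Hence $\sum_kw_k=\infty$.

If $\lambda<0$, extend $(\alpha_k)$ to a two-sided stationary ergodic sequence. Following Brandt (1986), put $\tilde G_k:=\sum_{j=-\infty}^k\Pi_{j,k}\ge G_k$. By the ergodic theorem the terms decay exponentially as $j\to-\infty$, so $\tilde G_k$ is almost surely finite. A second application gives $\liminf_K\Lambda_K/K\ge\mathbf E[1/\tilde G_0]>0$.

For part 2, each process $(\Pi_{n,k})_{k\ge n}$ is a nonnegative supermartingale, so almost surely all of them are bounded. If infinitely many coefficients vanish, then $G_k=1$ infinitely often and we are done. Otherwise let $n$ be the index following the last zero, or $n=0$ if there is none. Then $G_n=1$, and the schedule from $n$ onward is positive, with weights $1/\Pi_{n,k}$ bounded away from zero. Therefore $\sum_k1/G_k=\infty$. ∎

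**Proof of Corollary 2.** The majorant for $\mu^K$ is a single chord, so $\hat\mu^K_j=w_j/W_K$.

Let the schedule be nondecreasing. For each $i\ge1$, the ratio $w_{j+i}/w_j=1/\Pi_{j,j+i}$ is nonincreasing in $j$. Pooling therefore leaves the vector $(w_{j+i}/W_K)_{0\le j\le K-i}$ unchanged. By induction $\hat\mu^{K-i}_j=w_{j+i}/W_K$, and (3) gives the first formula. Formula (5) is a special case, obtained for $\alpha=0$ by taking the limit.

Let the schedule be nonincreasing. Then $\mu^{K-1}_j/w_j=1/(\alpha_jW_K)$ is nondecreasing in $j$, so the majorant for $\mu^{K-1}$ is again a chord:
$$\hat\mu^{K-1}_j=(1-1/W_K)\,w_j/W_{K-1}.$$
This is $1-1/W_K$ times the first pooled vector in the computation of $\varepsilon_{K-1}$. Pooling commutes with positive scaling, so (3) gives the second formula. ∎
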